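# Self-Consistent Epistemic Priors: A Sharp Computational Threshold for Expected Free Energy-based Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected Free Energy planning can be written as variational inference in a model augmented with epistemic priors. These priors are computed from the posterior that they help to produce. We ask how closely an efficient agent can make the two agree. For the original priors, which are defined on whole trajectories, exactly one posterior is self-consistent. For the per-step priors used in message passing, there is a sharp computational threshold. If every transition has at most $K$ outcomes, flat action priors are self-consistent to within $\frac12\log K$ nats. For every $K\ge2$ and every smaller positive tolerance, finding self-consistent priors is PPAD-complete, although inference under any given priors takes one forward–backward pass. At smaller tolerances, hardness persists with only two time steps or only two actions. Finally, conditioning the action prior on the preceding state leaves the free energy functional unchanged, but makes the self-consistent solution unique and computable in one backward pass.

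**Keywords:** Active Inference, Epistemic Priors, Expected Free Energy, Fixed Points, Planning as Inference, PPAD

## 1 Introduction

An agent that plans by inference can use one mechanism for both perception and action. It specifies a generative model, adds a prior that expresses its goals, and reads its plan from the posterior. Active inference also asks that plans seek information, and scores them by their Expected Free Energy (EFE) (Friston et al., 2015).

De Vries et al. (2025) brought this score inside the generative model. They introduced *epistemic priors* for which the Variational Free Energy (VFE) of the augmented model equals the average EFE plus a complexity term. This suggests that an ordinary inference toolbox can plan with EFE once a few prior nodes are added to the factor graph.

These priors, however, are functions of the posterior. For them to act as priors in the usual sense, the posterior they produce must in turn reproduce them. How closely can an agent with polynomial resources meet this requirement?

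We show that, for per-step priors and in the worst case, it can do no better than switch its action priors off. Any fixed improvement on that guarantee is PPAD-complete. It is therefore as hard as computing a Nash equilibrium, for which no polynomial-time algorithm is believed to exist (Daskalakis et al., 2009). We trace the difficulty to a single averaging operation and show how to remove it.

Section 2 defines self-consistency, and Section 3 discusses earlier work. Section 4 states the results, and Section 5 considers their consequences for agent design. The proofs are in the appendices.

## 2 The Self-Consistency Problem

All variables take finitely many values, and logarithms are natural. We write $H$ for entropy and $D[\cdot,\cdot]$ for Kullback–Leibler divergence. The agent predicts observations $y$ from states $x_t\in\mathcal X$, actions $u_t\in\mathcal U$ and parameters $\theta$ through

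$$p(y,x,\theta,u)=p(\theta)\,p(x_0)\prod_{t=1}^T p(y_t|x_t,\theta)\,p(x_t|x_{t-1},u_t)\,p(u_t). \tag{1}$$

Its preferences are $\hat p(x)=\prod_t\hat p_t(x_t)$. The epistemic priors of de Vries et al. (2025) are defined on whole trajectories:

$$\tilde p(u)=e^{H[q(x|u)]},\qquad \tilde p(x)=e^{-H[q(y|x)]},\qquad \tilde p(y,x)=e^{D[q(\theta|y,x),\,q(\theta|x)]}. \tag{2}$$

Let $\tilde p_q$ denote the product of the epistemic priors computed from $q$. The free energy functional is $F[q]=E_q[\log q-\log(p\,\hat p\,\tilde p_q)]$. We call $q$ **self-consistent** if it has the same support as $p\,\hat p$ and

$$q\propto p\,\hat p\,\tilde p_q .$$

Thus $q$ minimizes the VFE in which its own priors are held fixed.

Message passing requires priors that are local in time. For models without $\theta$, Nuijten et al. (2025) derived the **per-step priors** $\tilde p_t(x_t)=e^{-H[q(y_t|x_t)]}$ and, for $\alpha\in\mathcal U$,

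$$\tilde p_t(\alpha)=e^{h_t(\alpha;q)},\qquad h_t(\alpha;q)=E_{q(x_{t-1}|u_t=\alpha)}\,H\big[q(x_t|x_{t-1},u_t=\alpha)\big]. \tag{3}$$

Neither prior has $y$ as an argument, so every exact posterior satisfies $q(y_t|x_t)=p(y_t|x_t)$. The state priors are therefore known in advance. We absorb them into $\hat p$ and sum out $y$. The remaining unknown is the table $a=(a_t(\alpha))$ of log action priors. Define

$$q_a(x,u)\propto p(x,u)\,\hat p(x)\exp\sum_{t=1}^T a_t(u_t),\qquad \Phi_t(\alpha;a)=h_t(\alpha;q_a). \tag{4}$$

We assume that every action has positive probability at every step under $p\,\hat p$, so that $\Phi$ is defined. A table is **$\varepsilon$-consistent** if

$$|a_t(\alpha)-\Phi_t(\alpha;a)|\le\varepsilon\qquad\text{for all }t,\alpha. \tag{5}$$

Adding a constant to $a_t$ does not change $q_a$, and our reductions decode only differences $a_t(\alpha)-a_t(\alpha')$. The results therefore also hold for normalized priors, where (5) is required up to one additive constant per step.

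A model has **branching factor $K$** if every transition distribution has at most $K$ nonzero entries. Throughout, $L=\log K$. Since $0\le\Phi\le L$ and $\Phi$ is continuous, Brouwer's theorem gives an exactly consistent table. The flat table $a\equiv L/2$, which favors no action over another, is always $L/2$-consistent.

## 3 Related Work

Nuijten et al. (2025) alternate between inference and recomputation of the priors. With exact inference, their algorithm is the iteration $a\leftarrow\Phi(a)$. They report good empirical behavior and leave its convergence open. Nuijten et al. (2026a) state the fixed-point problem explicitly and give numerical convergence evidence for a gradient method. We know of no earlier result on the uniqueness or computational complexity of these fixed points.

Nuijten and Lukashchuk (2025) and Nuijten et al. (2026b) avoid the circularity by rewriting the priors as entropy corrections to the objective, in the manner of Lázaro-Gredilla et al. (2024). This leads to a different problem, which we discuss in Section 5.3. Milosevic et al. (2026) prove the existence of another kind of active inference fixed point, between a policy and the model learned under it.

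Our hardness proofs start from the Pure-Circuit problem of Deligkas et al. (2022a), which has also given tight thresholds for graphical games (Deligkas et al., 2022b). Several ingredients have precedents. Using auxiliary feedback to equalize probability mass recalls the matching-pennies construction of Daskalakis et al. (2009). Averaging over the positions of a cut is the shifting idea of Baker (1994). Our two-step construction resembles imitation games (McLennan and Tourky, 2010) and threshold games (Papadimitriou and Peng, 2021). The uniqueness proof for (2) uses the concavity and gradient of mutual information, as in the computation of channel capacity (Arimoto, 1972; Blahut, 1972).

## 4 The Self-Consistency Threshold

In the computational statements, a model is given by explicit tables of rational numbers, with one preference table for each step.

**Theorem 1 (Threshold Theorem).** *Fix an integer $K\ge2$ and a tolerance $\varepsilon>0$. Consider the problem of finding an $\varepsilon$-consistent table for a model with branching factor $K$.*

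1. *If $\varepsilon\ge\frac12\log K$, the flat table is a solution for every model.*
2. *If $\varepsilon<\frac12\log K$, the problem is PPAD-complete.*

*Hardness holds even when $y_t=x_t$, the prior $p(u_t)$ is uniform, the transitions are time-homogeneous, and only the final state carries a preference.*

*Proof.* See Appendix A. ∎

The models in this proof have long horizons and many actions. At smaller tolerances, either feature can be dropped.

**Theorem 2 (Two steps or two actions).** *Finding an $\varepsilon$-consistent table is PPAD-complete in each of the following cases:*

- *(a) $T=2$, $K$ is any sufficiently large constant, and $\varepsilon=\frac1{150}\log K$;*
- *(b) $|\mathcal U|=K=2$ and $\varepsilon=1/T$.*

For $T=1$, conditioning on $u_1$ cancels $a$, so $\Phi$ is constant. Two steps are therefore the shortest hard horizon.

Error can also be measured in free energy. When the priors of $q$ are held fixed, the VFE of $q$ exceeds its minimum by $D[q,q_{h(q)}]$, where $h(q)$ is the table in (3).

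**Corollary 1.** *It is PPAD-hard to find a distribution $q=q(x_0)\prod_t q(u_t|x_{t-1})\,q(x_t|x_{t-1},u_t)$, with the support of $p\,\hat p$, such that $D[q,q_{h(q)}]\le|\mathcal X|^{-3}$. This holds even for $|\mathcal U|=K=2$.*

*Proofs.* See Appendix B. ∎

Two neighboring choices of prior behave quite differently.

**Theorem 3 (Unique self-consistent posteriors).**

- *(a) With the trajectory priors (2), every model (1) has exactly one self-consistent posterior.*
- *(b) In a model without $\theta$, replace (3) by*

$$\tilde p_t(u_t,x_{t-1})=e^{H[q(x_t|x_{t-1},u_t)]}. \tag{6}$$

*This replacement leaves $F[q]$ unchanged for every $q$. There is then exactly one self-consistent posterior, and one backward pass computes it with $O(TK|\mathcal X||\mathcal U|)$ arithmetic operations, logarithms and exponentials.*

*Proof.* See Appendix C. ∎

## 5 Discussion

### 5.1 Oscillation and Multiple Solutions

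A small example shows, without any complexity assumption, that alternating updates can fail. Take $T=2$, actions $\pm$ with $p(+)=3/4$, and $K=81$. The initial state holds a uniformly random pair of actions, and the preference requires the agent to execute that pair. If the two entries differ, each transition also draws an irrelevant uniform symbol from $K$ values. Otherwise the transitions are deterministic.

Under $q_a$ the two actions are independent. Let $d_t$ be the posterior log-odds of $u_t=+$. The update $a\leftarrow\Phi(a)$ becomes

$$(d_1,d_2)\leftarrow\big(f(d_2),f(d_1)\big),\qquad f(d)=\big(1-4\tanh(d/2)\big)\log3 .$$

Since $\tanh(\frac12\log3)=\frac12$, the function $f$ maps each of the intervals $J_+=[\log3,\,5\log3]$ and $J_-=[-3\log3,\,-\log3]$ into the other. Flat priors give $d_1=d_2=\log3$. From there, $q(u_1=+)$ alternates forever between at least $3/4$ and at most $1/4$.

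The update also preserves $J_+\times J_-$ and $J_-\times J_+$. By Brouwer's theorem each contains a self-consistent posterior, and these two posteriors recommend opposite first actions.

### 5.2 Interpretation of the Threshold

The fixed points in this example are logit equilibria of a game between the two time steps (McKelvey and Palfrey, 1995). In general, the weights $q(x_{t-1}|u_t)$ in (3) depend on both earlier and later priors, so each step responds to all the others.

Reaching the exact threshold takes more than this analogy. One action influences another only through trajectories that contain both. Those trajectories also enter the first action's own average and dilute it. Yet near the threshold, an average constrains the prior usefully only when it is almost $0$ or almost $L$. The proof makes dilution rare by stretching each wire of a circuit and cutting it at many alternative positions. It then uses the priors' own feedback to keep all the alternatives at comparable posterior mass.

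### 5.3 On Minimizing $F$ Directly

Self-consistency differs from minimizing $F$ while the priors vary with $q$. Take $T=1$ and $y_1=x_1$. The transition entropy then enters $F$ twice, so the minimizer has

$$q(x_1|x_0,u_1)\propto\sqrt{p(x_1|x_0,u_1)\,\hat p(x_1)} .$$

Every posterior (4) has the same expression without the square root. The minimizer of $F$ is therefore generally not the Bayesian posterior of its own augmented model.

Without $\theta$, direct minimization over Markov posteriors is an entropy-regularized dynamic program, and our hardness results do not apply to it. They apply to treating the epistemic priors as ordinary prior factors, whatever damping, initialization or update schedule is used.

### 5.4 Toward Tractable Epistemic Priors

In our hard models, $q_a(x_t|x_{t-1},u_t)$ does not depend on $a$. All the difficulty comes from the average over $x_{t-1}$ in (3). The prior (6) omits that average. In a factor graph, this amounts to connecting the epistemic node to the preceding state as well as to the action. Since $F$ is unchanged, so is its decomposition into EFE and complexity. The free energy functional alone therefore does not determine whether its epistemic priors can be computed efficiently.

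### 5.5 Limitations

The lower bounds are worst-case results for constructed models whose preferences vanish on some states. They do not predict failure on common benchmarks. The threshold is exact when the horizon and action set are part of the input. For $T=2$ we determine it only up to a constant factor, and only for very large $K$.

We also assume exact inference. Mean-field families and the planning correction of Lázaro-Gredilla et al. (2024) define other fixed-point problems. Theorem 1's lower bound extends to models with parameters, since $\theta$ may be constant, but we prove Theorem 3(b) only without them.

## 6 Conclusions

The original epistemic priors determine a unique posterior despite their circular definition. Their per-step form can have several, and iterating it can oscillate. Unless every PPAD problem can be solved in polynomial time, no efficient method improves by a fixed margin on the worst-case consistency of flat action priors. For models without unknown parameters, conditioning the action prior on the preceding state removes these difficulties and preserves the free energy functional.

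## A Proof of the Main Theorem

### A.1 Pure-Circuit

An instance of Pure-Circuit consists of nodes and gates, with cycles allowed. The nodes of each gate are distinct. Every node is the output of exactly one gate and the input of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, where $0$ and $1$ are called *pure*, subject to these constraints:

- **NOT:** if the input is pure, the output is its negation.
- **NOR:** if both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY:** at least one of the two outputs is pure. If the single input is pure, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022a, Corollary 2.3). We write $N$ for the number of nodes and $\Gamma$ for the number of gates.

### A.2 Scripted models

A *script* $P$ has a rational weight $B_P>0$ and a set of *legal* action sequences. For each legal sequence, it marks every step as *noisy* or *quiet*.

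We implement a script by a deterministic automaton with one or more start states. The automaton reads $u_1,\dots,u_T$ and emits one mark per action. For a legal sequence, exactly one start state must lead to acceptance, and that run must emit the correct marks. For an illegal sequence, no start state leads to acceptance.

Given these automata, define a model as follows.

- The state consists of the time, the script, its automaton state, and a symbol $\xi\in\{1,\dots,K\}$.
- Each start state of $P$, with time $0$ and $\xi=1$, has initial probability proportional to $B_P$.
- A transition advances the time and the automaton. It draws $\xi$ uniformly on a noisy step and sets $\xi=1$ on a quiet step. States with time $T$ are absorbing.
- The action prior is uniform, $y_t=x_t$, and $\hat p(x)$ is proportional to the indicator that the final automaton state accepts.

This model has branching factor $K$ and the properties listed in Theorem 1. The symbol $\xi$ affects neither later transitions nor the preference. Hence $q_a(x_t|x_{t-1},u_t)=p(x_t|x_{t-1},u_t)$ wherever it is defined, with entropy $L$ on noisy steps and $0$ on quiet ones. Summing out the symbols and the start state gives

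$$q_a(P,u)\propto B_P\,\mathbf 1[u\text{ legal for }P]\,e^{\sum_t a_t(u_t)},\qquad \Phi_t(\alpha;a)=L\,q_a(\text{step }t\text{ noisy}\mid u_t=\alpha). \tag{7}$$

### A.3 The construction

Let $\varepsilon<L/2$. Choose $\delta\le1/4$ such that $1/\delta$ is an integer and $\varepsilon\le(\frac12-2\delta)L$. Set

$$s=\delta/5,\qquad k=2\delta^{-3},\qquad M=(N+\Gamma)k,\qquad b=\lceil 2s^{-2}\log(4M/\delta)\rceil .$$

**Scripts and actions.** There is a *worker* script $(g,r)$ for every gate $g$ and every $r\in\{1,\dots,k\}$. There is also one *anchor* script $A$. All weights are $1$. The action set $\mathcal U$ is the set of scripts, and two of its elements are also named $+$ and $-$.

**Time.** The horizon begins with $M$ blocks of $b$ steps each. Every node $v$ has $k$ consecutive *wire blocks* $(v,1),\dots,(v,k)$. Every worker $P$ has one *comparison block* $c_P$. A *final phase* of $b'=Mb|\mathcal U|/\delta$ steps follows.

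**Legal sequences.** The worker $P=(g,r)$ *uses* the following blocks:

- its comparison block $c_P$;
- the blocks $(v,i)$ with $i\ge r$, for each input $v$ of $g$;
- the blocks $(v,i)$ with $i\le r$, for each output $v$ of $g$.

The anchor uses all comparison blocks and no wire blocks. A sequence is legal for a script $P$ if its actions lie in $\{+,-\}$ in used blocks, lie outside $\{+,-\}$ in unused blocks, and equal $P$ throughout the final phase. Each block is used by some script and unused by another, so every action has positive probability at every step.

**Reading and writing.** For a used block $j$, let $\hat m_j$ be the average of its actions, counted as $\pm1$. The *strict test* of $j$ is the bit $\mathbf 1[\hat m_j>s]$, and the *lenient test* is $\mathbf 1[\hat m_j>-s]$.

To *write* $1$ on a block is to mark exactly its $+$ steps as noisy. To write $0$ is to mark exactly its $-$ steps as noisy. Unused blocks are quiet. The worker $P=(g,r)$ follows five rules.

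1. On the first block of each output of $g$, it writes a bit computed from the last blocks of the inputs. NOT and NOR are applied to the strict tests. PURIFY writes the strict test on its first output and the lenient test on its second.
2. If it uses both $(v,i-1)$ and $(v,i)$, it writes the strict test of the former on the latter.
3. On $(v,r)$, for each input $v$, it writes $1$. We call this block a *loose end* of the worker.
4. On $c_P$ it writes $1$.
5. Its whole final phase is quiet if the lenient test of $c_P$ is $1$, and noisy otherwise.

The anchor writes $0$ on every comparison block. Its whole final phase is noisy if the strict test of some comparison block is $1$, and quiet otherwise.

**Size.** Each automaton stores the time, the running sum of the current block, and a bounded number of bits. These bits record legality, the previous block's strict test, the tests needed in rule 1, and the mark for the final phase.

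Rule 1 may refer to later blocks. The start state therefore holds a guess of the gate's output bits, and the automaton accepts only if the guess proves correct. The tests depend only on the actions, so exactly one guess is correct. The resulting model can be built in time polynomial in $N$.

### A.4 Proof of Theorem 1

Part 1 was shown in Section 2. We prove part 2.

**Hardness.** Let $a$ be $\varepsilon$-consistent for the model above, and write $q=q_a$. By (5) and the choice of $\delta$,

$$\Phi_t(\alpha;a)\ge(1-\delta)L\ \text{ and }\ \Phi_t(\alpha';a)\le\delta L\quad\Longrightarrow\quad a_t(\alpha)-a_t(\alpha')\ge2\delta L. \tag{8}$$

Each script's legal sequences form a product set. By (7), the actions are therefore independent given the script. In a used block, $u_t=\pm$ has probability proportional to $e^{a_t(\pm)}$, whichever script uses the block. So $\hat m_j$ has mean

$$m_j=\frac1b\sum_{t\in j}\tanh\frac{a_t(+)-a_t(-)}2 .$$

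Call a run *typical* if $|\hat m_j-m_j|<s$ for every used block. By Hoeffding's inequality, given any script, a run is atypical with probability at most $2Me^{-bs^2/2}\le\delta/2$. On a typical run,

$$\begin{aligned}
m_j\ge2s&\ \Rightarrow\ \text{strict test}=1, &\qquad m_j\le0&\ \Rightarrow\ \text{strict test}=0,\\
m_j\ge0&\ \Rightarrow\ \text{lenient test}=1, &\qquad m_j\le-2s&\ \Rightarrow\ \text{lenient test}=0.
\end{aligned}\tag{9}$$

Let $\pi_j$ be the probability that $1$ is written on block $j$, given that $j$ is used. The written bit depends only on the script and on other blocks. Given that $j$ is used, it is therefore independent of the actions in $j$. For $t\in j$, equation (7) gives $\Phi_t(+;a)=L\pi_j$ and $\Phi_t(-;a)=L(1-\pi_j)$. Since $\tanh(\delta L)\ge\tanh(\delta\log2)\ge3\delta/5=3s$, implication (8) yields

$$\pi_j\ge1-\delta\ \Rightarrow\ m_j\ge3s,\qquad \pi_j\le\delta\ \Rightarrow\ m_j\le-3s. \tag{10}$$

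Lemma 1 below shows that the posterior probabilities of any two workers differ by a factor of at most $\delta^{-2}$.

A wire block $(v,i)$ is used by $k-i+1$ workers of the gate that produces $v$ and by $i$ workers of the gate that reads $v$. Exactly one of these $k+1$ workers has a loose end there. Given that the block is used, this worker has probability at most $1/(1+k\delta^2)\le\delta/2$. All the others apply the same rule to the block: rule 1 if $i=1$, and rule 2 otherwise.

Suppose this rule yields the same bit on every typical run. That bit is then written with probability at least $1-\delta$. By (10), $m_{(v,i)}\ge3s$ if the bit is $1$, and $m_{(v,i)}\le-3s$ if it is $0$. We say that the block is *forced* to that bit. By (9) and rule 2, if $(v,1)$ is forced to a bit, then so are $(v,2),\dots,(v,k)$.

To decode, compute $m_{(v,k)}$ to accuracy $s/2$. Assign $v$ the value $1$ if the result is at least $5s/2$, the value $0$ if it is at most $-5s/2$, and $\bot$ otherwise. A node whose last block is forced receives the forced bit. Conversely, value $1$ implies $m_{(v,k)}\ge2s$, and value $0$ implies $m_{(v,k)}\le-2s$.

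By (9), both tests read a pure input correctly on typical runs. Rule 1 therefore forces every output required by a NOT or NOR gate, and both outputs of a PURIFY gate with a pure input. For any input $v$ of a PURIFY gate, either $m_{(v,k)}\le0$ or $m_{(v,k)}\ge0$. The first case forces the first output to $0$, and the second forces the second output to $1$. The assignment thus solves the circuit.

**Membership.** For a general model, $\Phi_t(\alpha;a)=E_{q_a}[\iota\mid u_t=\alpha]$, where $\iota=-\log q_a(x_t|x_{t-1},u_t)\ge0$. The derivative of a normalized log-probability has mean zero, so

$$\frac{\partial\Phi_t(\alpha;a)}{\partial a_{t'}(\alpha')}=\operatorname{Cov}_{q_a}\big(\iota,\mathbf 1[u_{t'}=\alpha']\ \big|\ u_t=\alpha\big).$$

Its absolute value is at most $E_{q_a}[\iota\mid u_t=\alpha]\le L$. Thus $\Phi$ maps the box $[0,\lceil L\rceil]^{T|\mathcal U|}$ to itself and is $LT|\mathcal U|$-Lipschitz in the maximum norm. The forward–backward algorithm evaluates it to any required precision in polynomial time.

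Round its values on a sufficiently fine grid and interpolate linearly on the standard triangulation of that grid. This gives a self-map within $\varepsilon/2$ of $\Phi$ that is exactly computable in polynomial time on rational inputs and has a polynomial Lipschitz constant. For such maps, finding a point displaced by at most $\varepsilon/2$ is in PPAD (Etessami and Yannakakis, 2010). Any such point satisfies (5). ∎

### A.5 Balance of the scripts

It remains to prove the bound on the workers' probabilities. The proof uses only (5) and (7)–(10).

**Lemma 1.** *Every worker $P$ satisfies $\delta<q(P)/q(A)<1/\delta$.*

*Proof.* By (7), each script has probability $q(P)\propto R_P\,e^{\lambda_P}$, where

$$R_P=\prod_{t=1}^{Mb}\ \sum_{\alpha\text{ legal for }P\text{ at }t}e^{a_t(\alpha)},\qquad \lambda_P=\sum_{t>Mb}a_t(P).$$

All entries of $a$ lie in $[-\varepsilon,L+\varepsilon]$, an interval of length less than $2L$. For any two scripts, it follows that

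$$\log(R_{P'}/R_P)\le Mb\,(\log|\mathcal U|+2L)\le2Mb|\mathcal U|L .$$

Call a script *boosted* if, given that script, the final phase is noisy with probability at least $1-\delta$. Call it *suppressed* if this probability is at most $\delta$. In the final phase the action identifies the script. If $P$ is boosted and $P'$ is suppressed, (8) therefore gives $\lambda_P-\lambda_{P'}\ge2\delta Lb'=2Mb|\mathcal U|L$. Hence

$$P\text{ boosted and }P'\text{ suppressed}\quad\Longrightarrow\quad q(P)\ge q(P'). \tag{11}$$

Only $P$ and $A$ use $c_P$, so $\pi_{c_P}=q(P)/(q(P)+q(A))$.

Suppose $q(P)\ge q(A)/\delta$. Then (10) gives $m_{c_P}\ge3s$. By (9), $P$ is suppressed and $A$ is boosted, which contradicts (11).

Suppose instead that $q(P)\le\delta q(A)$. Then $m_{c_P}\le-3s$, so $P$ is boosted. If every comparison block has mean at most $0$, then $A$ is suppressed, which again contradicts (11). Otherwise some worker $P'$ has $m_{c_{P'}}>0$ and is suppressed. Now (11) gives $q(P')\le q(P)\le\delta q(A)$. By (10), $m_{c_{P'}}\le-3s$, a contradiction. ∎

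## B Two Steps, Two Actions, and the Free Energy Gap

The membership argument of Appendix A.4 covers both parts of Theorem 2, so we prove only hardness.

### B.1 Proof of Theorem 2(a)

Assume $L\ge550\log36$. We have not optimized this constant.

Define nonnegative weights $W_{vj}$ from the circuit. If $j$ is an input and $v$ the output of a NOT or NOR gate, set $W_{vj}=3$. For a PURIFY gate with input $j$ and outputs $v_1,v_2$, add two nodes $n_1,n_2$ and set

$$W_{n_1j}=3,\qquad W_{n_2j}=12,\qquad W_{v_1n_1}=W_{v_2n_2}=3 .$$

All other weights are zero. Then $W_{vv}=0$ and $\sum_iW_{iv}\le15$ for every node $v$.

The actions are the nodes and one reference action $o$. Each script has a single legal pair, as listed below. A probability of $\frac12$ is realized by two scripts of half the weight.

| Legal pair | Weight | Probability that step 1 is noisy | Probability that step 2 is noisy |
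|---|---|---|---|
| $(v,o)$ | $1$ | $1$ | $\frac12$ |
| $(o,v)$ | $1$ | $\frac12$ | $0$ |
| $(v,v)$ | $1$ | $0$ | $1$ |
| $(v,j)$ with $W_{vj}>0$ | $W_{vj}$ | $0$ | $\frac12$ |

Let $a$ be $\varepsilon$-consistent. Put $X_v=e^{a_1(v)-a_1(o)}$, $Z_v=e^{a_2(v)-a_2(o)}$ and $I_v=\sum_jW_{vj}Z_j$. By (7), $\Phi_1(o;a)=\Phi_2(o;a)=L/2$. Also $\Phi_1(v;a)=\frac L2(1+\phi_v)$ and $\Phi_2(v;a)=\frac L2(1+\psi_v)$, where

$$\phi_v=\frac{1-Z_v-I_v}{1+Z_v+I_v},\qquad \psi_v=\frac{X_v-1}{X_v+1+\sum_iW_{iv}X_i}.$$

Thus $\log X_v$ is within $2\varepsilon=L/75$ of $L\phi_v/2$, and $\log Z_v$ is within $L/75$ of $L\psi_v/2$. Since $L/66-L/75=L/550\ge\log36$,

$$\phi_v\ge\tfrac1{33}\ \Rightarrow\ X_v\ge36,\qquad \phi_v\le-\tfrac1{33}\ \Rightarrow\ X_v\le\tfrac1{36}.$$

The same implications hold for $\psi_v$ and $Z_v$.

Suppose the largest $X_v$ is at least $2$. Then $\psi_v\ge(X_v-1)/(16X_v+1)\ge1/33$, so $Z_v\ge36$. This gives $\phi_v\le-1/33$ and $X_v\le1/36$, a contradiction. Hence every $X_v<2$.

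It follows that $\phi_v<1/33$, or equivalently $Z_v+I_v>16/17$. If $I_v\ge6/5$, then $\phi_v\le-1/11$, so $X_v\le1/36$ and

$$\psi_v\le-\frac{35/36}{31+1/36}<-\frac1{33}.$$

We have therefore shown

$$I_v\le\tfrac25\ \Rightarrow\ Z_v\ge\tfrac12,\qquad I_v\ge\tfrac65\ \Rightarrow\ Z_v\le\tfrac1{36}. \tag{12}$$

Assign $v$ the value $1$ if $\log Z_v\ge-0.8$, the value $0$ if $\log Z_v\le-3.5$, and $\bot$ otherwise. The two conclusions of (12) give values $1$ and $0$, respectively. Conversely, value $1$ implies $Z_v\ge2/5$, and value $0$ implies $Z_v\le1/30$.

By (12), all NOT and NOR gates are satisfied. In a PURIFY gate, both $n_1$ and $n_2$ negate a pure input, so both outputs copy it. For any input $j$, if $Z_j\le1/10$ then $n_1=1$ and $v_1=0$. If $Z_j\ge1/10$ then $n_2=0$ and $v_2=1$. ∎

### B.2 Proof of Theorem 2(b)

Let $\mathcal U=\{+,-\}$, $K=2$, $s=1/(40\Gamma)$ and $b=6s^{-2}$. Give each node one block of $b$ steps, so that $T=Nb$ and $1/T\le L/(8\Gamma)$.

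Each gate has one script of weight $1$, for which all sequences are legal. It writes on its output blocks by rule 1 of Appendix A.3, using the same guesses, and leaves all other steps quiet. By (7), the script is uniformly distributed and independent of the actions, and the actions are mutually independent.

Let $\pi_v$ be the probability that the script producing $v$ writes $1$. For $t$ in block $v$,

$$\Phi_t(+;a)-\Phi_t(-;a)=\frac L\Gamma(2\pi_v-1).$$

If $a$ is $1/T$-consistent and $\pi_v\ge3/4$, then $a_t(+)-a_t(-)\ge L/(4\Gamma)$ throughout the block. Hence $m_v\ge\tanh(L/(8\Gamma))\ge3s$. Likewise, $\pi_v\le1/4$ gives $m_v\le-3s$.

A gate reads at most two blocks, so (9) holds for its inputs with probability at least $1-4e^{-bs^2/2}=1-4e^{-3}>3/4$. Any output bit determined by (9) is therefore forced. The decoding and gate checks of Appendix A.4 now apply, with $m_v$ in place of $m_{(v,k)}$. ∎

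### B.3 Proof of Corollary 1

Use the model of Appendix B.2, and put $n=|\mathcal X|\ge T$. Given $q$, let $a=h(q)$. The entries of $a$ lie in $[0,\log2]$, so $q_a(u_t=\alpha)\ge1/3$ for all $t$ and $\alpha$.

Pinsker's inequality gives $\|q-q_a\|_1\le\sqrt2\,n^{-3/2}$. Conditioning on $u_t=\alpha$ multiplies this bound by at most $6$.

The quantity $h_t(\alpha;q)$ is the entropy of $q(x_t,x_{t-1}|u_t=\alpha)$ minus that of $q(x_{t-1}|u_t=\alpha)$. Two distributions on $m$ points at $\ell_1$-distance $\tau\le1/2$ have entropies within $\tau\log(m/\tau)$ of each other (Cover and Thomas, 2006, Theorem 17.3.3). Consequently,

$$\|a-\Phi(a)\|_\infty=O(n^{-3/2}\log n).$$

This is at most $1/(2T)$ for all but finitely many circuits, which can be solved directly. A rational approximation of $h(q)$, computable in polynomial time from the tables of $q$, is then $1/T$-consistent. ∎

## C Proof of Theorem 3

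**Part (a).** Let $q$ be self-consistent, and fix a trajectory $x$ of positive probability. Then

$$q(y,\theta|x)\propto p(\theta)\,p(y|x,\theta)\,\tilde p(y,x).$$

Hence $q(\theta|y,x)$ equals the fixed distribution $V_y=p(\theta|y,x)$. Write $\rho(y)=q(y|x)$ and $\rho V=\sum_y\rho(y)V_y$, where $y$ ranges over the support of $p(y|x)$. Self-consistency requires

$$\rho(y)\propto p(y|x)\exp D[V_y,\rho V]. \tag{13}$$

Consider the strictly concave function

$$J(\rho)=H[\rho V]-\sum_y\rho(y)H[V_y]-D[\rho,p(\cdot|x)]$$

on the probability simplex. Its maximizer is interior. To see this, move a fraction $\tau$ of the way from a boundary point toward an interior point. By concavity, the first two terms together decrease by at most $O(\tau)$. The last term increases by an amount of order $\tau\log(1/\tau)$.

In the interior,

$$\frac{\partial J}{\partial\rho(y)}=D[V_y,\rho V]-\log\frac{\rho(y)}{p(y|x)}-2 .$$

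So (13) is exactly the stationarity condition on the simplex, and it has exactly one positive solution.

This solution determines $q(y,\theta|x)$, and with it $\tilde p(y,x)$ and $\tilde p(x)$. Next,

$$q(x|u)\propto p(x|u)\,\hat p(x)\,\tilde p(x)\sum_yp(y|x)\,\tilde p(y,x)$$

does not involve $\tilde p(u)$, and so determines it. There is thus at most one self-consistent posterior. Conversely, construct the three priors in this order. Their posterior has exactly the conditionals used in the construction, so it reproduces them.

**Part (b).** The logarithms of (3) and (6) have the same expectation under $q$, namely the conditional entropy of $x_t$ given $(x_{t-1},u_t)$. Hence $F$ is unchanged.

Let $a_t(u_t,x_{t-1})$ be the log priors. Starting from $\beta_T=1$, define

$$\begin{aligned}
f_t(x_t,x_{t-1},u_t)&=p(x_t|x_{t-1},u_t)\,\hat p_t(x_t)\,\beta_t(x_t),\\
\beta_{t-1}(x_{t-1})&=\sum_{u_t}p(u_t)\,e^{a_t(u_t,x_{t-1})}\sum_{x_t}f_t(x_t,x_{t-1},u_t).
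\end{aligned}$$

The posterior satisfies $q(x_t|x_{t-1},u_t)\propto f_t$, and $f_t$ involves only $a_{t+1},\dots,a_T$. Self-consistency says that $a_t(u_t,x_{t-1})$ is the entropy of this distribution, for every pair $(x_{t-1},u_t)$ of positive probability. Entries at other pairs do not affect $q$, and we set the entry to zero wherever $f_t$ vanishes identically.

These equations determine all relevant entries in the order $t=T,\dots,1$, which proves existence and uniqueness. Each step takes $O(K|\mathcal X||\mathcal U|)$ operations. ∎
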